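# The Complexity of Decentralized Control When One Bit Is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the information of two cooperating agents must differ before their planning problem becomes NEXP-hard, and we show that one bit suffices. All results concern explicitly tabulated processes with nonnegative rewards and a horizon smaller than the number of states.

First, the two-agent DEC-MDP problem remains NEXP-complete when each agent can always narrow the entire history of the process down to two candidates. The value of such a process can be approximated within any constant factor below one in polynomial space. If one agent may have three candidates, every constant-factor approximation is NEXP-hard.

Second, suppose that one agent sees part of the state and the other sees all of it, except that a bit seen by the first agent is erased for the second at most $k$ times in a run. For every fixed $k\ge1$, the value can be approximated within the factor $2^{-k}$ in polynomial space, and every larger constant factor is NEXP-hard. The same threshold holds for DEC-POMDPs in which the two agents receive identical observations apart from these erasures.

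## 1 Introduction

Finite-horizon planning for a single agent is P-complete when the state is observed and PSPACE-complete when it is partially observed (Papadimitriou & Tsitsiklis, 1987). Bernstein, Givan, Immerman and Zilberstein (2002) proved that a second agent makes the problem NEXP-complete. This holds even for a decentralized Markov decision process (DEC-MDP), in which the two agents' observations jointly reveal the state.

Their reduction hands each agent a long private address, so each agent must allow for exponentially many histories of its partner. Many teams are much better informed than that. Agents that broadcast their observations, for example, differ only through the occasional lost message. With free and perfect communication, planning returns to PSPACE (Pynadath & Tambe, 2002). Planning methods have also been developed for communication that is partial or occasionally late (Nayyar, Mahajan & Teneketzis, 2013; Spaan, Oliehoek & Vlassis, 2008).

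The hardness theorem has been extended in several ways. Rabinovich, Goldman and Rosenschein (2003) showed that approximation is NEXP-hard. Goldman and Zilberstein (2004) and Allen and Zilberstein (2009) classified subclasses defined by independence assumptions.

There is parallel work on two-prover proof systems (Babai, Fortnow & Lund, 1991). Feige and Shamir (1992) treated verifiers with constant memory. Asadi, Hasegawa and Le Gall (2026) showed that any prescribed polynomial amount of leakage between provers can be tolerated, using a repetition that lengthens the private questions. One-round games in which each question is paired with boundedly many others are also known to be hard (Feige, 1998). Their referee remembers the questions, however, and a tabulated process cannot remember long ones.

How small can the difference in information be made without losing NEXP-hardness? We answer this for two measures of the difference. A process has *ambiguity* $(d_1,d_2)$ if agent $i$ always knows its partner's history up to $d_i$ possibilities. A *$k$-erasure process* is obtained from one in which agent 2 sees either the whole state or exactly what agent 1 sees, by erasing a commonly observed bit from agent 2's view at most $k$ times. Our results are as follows, for fixed $d$ and fixed $k\ge1$.

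| Information | Exact solution | Approximation within a constant factor $\alpha$ |
|---|---|---|
| Ambiguity $(1,d)$ | in PSPACE | in PSPACE |
| Ambiguity $(2,2)$ | NEXP-complete | in PSPACE for every $\alpha<1$ |
| Ambiguity $(3,2)$ or larger | NEXP-complete | NEXP-complete for every $\alpha>0$ |
| $k$ erasures | NEXP-complete | in PSPACE for $\alpha\le2^{-k}$; NEXP-complete for $\alpha>2^{-k}$ |

Every lower bound in the table holds for two-agent DEC-MDPs, so each implies the theorem of Bernstein et al. Unless PSPACE = NEXP, none of the boundaries can be moved. In particular, one erased bit allows no better polynomial-space guarantee than the one obtained by guessing that bit.

Section 2 states the published results that we use, and Section 3 recalls the standard models. Section 4 defines the restricted models and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 discusses them.

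## 2 Computational Complexity

Recall that PSPACE $\subseteq$ EXP $\subseteq$ NEXP and that P $\ne$ NEXP. Our reductions are deterministic, many-one and polynomial-time. Restrictions on instances are treated as promises.

Consider a maximization problem with optimal value $V^*\ge0$, and fix $0<\alpha\le1$. The *$\alpha$-gap problem* is to distinguish $V^*\ge K$ from $V^*<\alpha K$, given an instance and a rational $K>0$. The case $\alpha=1$ is the exact decision problem. Any algorithm that computes a number in $[\alpha V^*,V^*]$ solves the $\alpha$-gap problem.

We use three published results. Below, $x\oplus e_i$ is the string $x$ with its $i$th bit flipped.

**Fact 1** (Babai, Fortnow & Lund, 1991; Fortnow, Rompel & Sipser, 1994). *Every language in NEXP has a probabilistic polynomial-time oracle machine with the following properties. A member of the language is accepted with probability $1$ under some oracle. A nonmember is accepted with probability at most $1/2$ under every oracle.*

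**Fact 2** (Guruswami, Umans & Vadhan, 2009). *For $2\rho\le N$ there is a function $\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^{\rho}$, with $d=O(\log N)$ and uniformly computable in time polynomial in $N$, such that the following holds. If the first argument is uniform on a set of size at least $2^{2\rho}$, and the second is independent and uniform, then the output is within statistical distance $1/4$ of uniform.*

**Fact 3** (the edge-isoperimetric inequality; see Hart, 1976). *For nonempty $X\subseteq\{0,1\}^N$, at most $|X|\log_2|X|$ pairs $(x,i)$ have both $x\in X$ and $x\oplus e_i\in X$.*

Our fields $\mathrm{GF}(2^f)$ have $f=2\cdot3^j$. They are represented by the irreducible polynomial $t^f+t^{f/2}+1$.

## 3 The Standard Models

A two-agent *DEC-POMDP* is a tuple $D=\langle S,A_1,A_2,P,R,\Omega_1,\Omega_2,O,T\rangle$ with the following parts.

- $S$ is a finite state set containing a start state $s_0$.
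- $A_i$ and $\Omega_i$ are the finite action and observation sets of agent $i$.
- $P(s,a_1,a_2,s')$, $O(s,a_1,a_2,s',o_1,o_2)$ and $R(s,a_1,a_2,s')$ are explicit rational tables of transition probabilities, observation probabilities and rewards.
- $T<|S|$ is the horizon.

We require $R\ge0$. This does not affect the exact problem, since a constant can be added to all rewards.

A joint policy $\delta=\langle\delta_1,\delta_2\rangle$ assigns an action to each observation sequence of each agent. Its value $V(\delta)$ is the expected total reward over $T$ steps, and $V^*=\max_\delta V(\delta)$. A *run* is a sequence of states, actions and observations that has positive probability under the policy in question.

The process is a *DEC-MDP* if each pair of observations determines the state just reached. If the two observations always coincide, the process is a POMDP whose actions are pairs.

The exact problem for DEC-POMDPs is in NEXP (Bernstein et al., 2002, Theorem 1). Hence so is every problem considered below.

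## 4 Nearly Centralized Models

**Definition:** The *history graph* $G_t^\delta$ is the bipartite graph whose two sides are the length-$t$ observation sequences of the two agents. A pair of sequences is an edge if it has positive probability under $\delta$. A process has *ambiguity $(d_1,d_2)$* if, for every $\delta$ and every $t\le T$, each sequence of agent $i$ has degree at most $d_i$ in $G_t^\delta$.

**Definition:** In a *$k$-erasure process*, states are triples $(\mathsf{sig},\mathsf{pub},\mathsf{priv})$, where $\mathsf{sig}$ is one bit. Certain values of $\mathsf{priv}$ are designated *erasing*, and every run enters erasing states at most $k$ times. Let $\widehat{\mathsf{sig}}$ be "?" in an erasing state and $\mathsf{sig}$ otherwise. Agent 1 observes $(\mathsf{sig},\mathsf{pub})$. There are two versions of agent 2:

- In an *informed* process, agent 2 observes $(\widehat{\mathsf{sig}},\mathsf{pub},\mathsf{priv})$.
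- In a *shared* process, agent 2 observes $(\widehat{\mathsf{sig}},\mathsf{pub})$.

Every informed process is a DEC-MDP. A shared process with $k=0$ is a POMDP.

Our upper bounds plan separately for each connected component of the history graph. This is a form of the common-information method of Nayyar et al. (2013). To keep components small, we allow some histories to be abandoned.

**Definition:** Let $\mathrm{Cut}$ be a set of pairs of observation sequences, and let $L\ge1$. Given $\delta$, let $W_0$ contain only the pair of empty sequences. To form $W_{t+1}$, take the edges of $G_{t+1}^\delta$ that extend an edge of $W_t$ and lie outside $\mathrm{Cut}$. Then discard every component of this subgraph that has more than $L$ edges. The *retained value* of $\delta$ is its expected reward when step $t+1$ is counted only if the pair observed so far lies in $W_t$.

The retained value never exceeds $V(\delta)$. Appendix A proves the following lemma.

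**Lemma 1** *Given $D$, the number $L$ in unary, and a circuit deciding $\mathrm{Cut}$, the maximum retained value is computable in polynomial space.*

**Theorem 1** *For fixed $d$ and $k$, the following problems are in PSPACE:*

*(a) the exact problem for DEC-POMDPs of ambiguity $(1,d)$ or $(d,1)$;*

*(b) the $\alpha$-gap problem for DEC-POMDPs of ambiguity $(2,2)$, for every $\alpha<1$;*

*(c) the $2^{-k}$-gap problem for informed and for shared $k$-erasure processes.*

**Proof:** (a) Every component of a history graph is a star with at most $d$ edges. Apply Lemma 1 with $L=d$ and $\mathrm{Cut}=\emptyset$.

(b) Let $q$ be the least power of two with $q\ge3T/(1-\alpha)$, and put $L=2q^2$. Encode all pairs of sequences of length at most $T$ as distinct elements of $\mathrm{GF}(2^f)$, where $f\ge\log_2q$ is polynomially bounded. Choose $a,b$ uniformly in this field, and put $e$ in $\mathrm{Cut}$ if the first $\log_2q$ bits of $ae+b$ are zero. These events are pairwise independent, and each has probability $1/q$.

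Fix an optimal $\delta$. Call an edge of $G_t^\delta$ *exposed* if it lies in $\mathrm{Cut}$, or if it is the first edge of a path of $q^2$ edges that avoids $\mathrm{Cut}$. Since degrees are at most two, at most two paths of that length begin with a given edge. The number of cut edges on such a path has mean $q$ and variance at most $q$. By Chebyshev's inequality it is zero with probability at most $1/q$. An edge is therefore exposed with probability at most $3/q$.

A discarded component is a path or cycle with more than $2q^2$ edges, so all its edges are exposed. Thus a pair is retained whenever none of its nonempty prefixes, itself included, is exposed. This has probability at least $1-3T/q\ge\alpha$. Since rewards are nonnegative, some choice of $(a,b)$ gives $\delta$ a retained value of at least $\alpha V^*$. We run Lemma 1 for every $(a,b)$ and return the largest result.

(c) Let $D^+$ be the process in which agent 2 also receives $\mathsf{sig}$ at every step. Then
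$$2^{-k}V^*(D^+)\le V^*(D)\le V^*(D^+).$$
For the first inequality, let agent 2 draw $k$ random bits in advance, use them in place of the erased bits, and follow an optimal policy for $D^+$. Each run of that policy is reproduced with at least $2^{-k}$ times its original probability. Rewards are nonnegative, and some fixed choice of the $k$ bits does at least as well as the average.

It remains to compute $V^*(D^+)$. In the shared case, $D^+$ has ambiguity $((T+1)^k,1)$, because agent 1 lacks only the times of the erasures. Lemma 1 applies as in (a).

In the informed case, agent 2 sees the state $s$ and knows agent 1's sequence $\bar o_1$. Against a fixed $\delta_1$ it controls an MDP on the pairs $(\bar o_1,s)$, so it has a best response that depends only on this pair. We can therefore recurse over $\bar o_1$, carrying the vector of probabilities $\Pr(\bar o_1,s)$. At each node we try every action of agent 1 and every map $S\to A_2$. For each choice we add the immediate reward to the recursive values for all next observations of agent 1. The depth is $T$, and each level needs polynomial space. □

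## 5 Nearly Centralized Control is NEXP-Hard

We now prove the matching lower bounds. We first describe the proof system from which we reduce. We then outline the reductions and their analysis, present the reductions formally, and prove them correct. The main theorem is stated at the end of the section.

### 5.1 The Labeling Dialogue

Fix a language $\Lambda\in\mathrm{NEXP}$ and an input $\omega$. Suppose the machine of Fact 1 uses $\rho\ge|\omega|+1$ random bits, and put $\kappa=2\rho$. Let $N\ge\kappa$ be a polynomially bounded parameter, to be chosen later.

Define a deterministic oracle machine $U$ on inputs $x\in\{0,1\}^N$. It runs the machine of Fact 1 with random string $\mathrm{Ext}(x,z)$ for every seed $z$, and accepts if all these computations accept. This method of amplification is standard (see Zuckerman, 1996).

If $\omega\in\Lambda$, some oracle makes $U$ accept every $x$. On the other hand,
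$$\text{if }\omega\notin\Lambda,\text{ then under every oracle }U\text{ accepts fewer than }2^\kappa\text{ strings.}\tag{1}$$
Otherwise $\mathrm{Ext}$ would map a set of size at least $2^\kappa$, with all seeds, into a set of measure at most $1/2$. That contradicts Fact 2.

By padding, we assume that $U$ makes exactly $Q\ge1$ queries, each of exactly $m\ge1$ bits, whatever answers it receives. Let $F=\mathrm{GF}(2^f)$, with $f$ polynomially bounded and $|F|\ge mQ^22^{3N}$. The *dialogue on $x$* involves one prover and public coins $r=(r_1,\dots,r_m)\in F^m$. It has three stages.

1. The prover sends answers $a_1,\dots,a_Q\in\{0,1\}$. Running $U$ on $x$ with these answers determines queries $q_1,\dots,q_Q\in\{0,1\}^m$. Put $v_{h,0}=a_h$ for $1\le h\le Q$.
2. For $j=1,\dots,m$, the prover sends affine functions $\ell_{1,j},\dots,\ell_{Q,j}:F\to F$. Then $r_j$ is drawn uniformly and announced. Put $v_{h,j}=\ell_{h,j}(r_j)$.
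3. The prover sends a *label* $g\in F$.

The requirements are that $U$ accepts with the given answers and that
$$\ell_{h,j}(q_{h,j})=v_{h,j-1}\quad\text{and}\quad v_{h,m}=g\qquad\text{for all }h,j.\tag{2}$$
Here $q_{h,j}$ is the $j$th bit of $q_h$.

The device of following a disagreement to a random point comes from the sum-check protocol (Lund, Fortnow, Karloff & Nisan, 1992) and from games with competing provers (Feige & Kilian, 1997). We apply it to all $2^N$ strings with the same coins, in the manner of a distributed interactive proof (Kol, Oshman & Saxena, 2018).

A circuit of polynomial size checks the requirements, and we let the prover finish by sending the values of its gates. The *transcript* $w$ is the bit string consisting of $x$, in positions $1,\dots,N$, followed by all messages and coins in order. Positions belonging to $x$ or $r$ are *chance positions*. The others are *prover positions*.

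The usual encoding of gates gives a formula $\Phi$ with $M$ clauses of three literals each. It is satisfied by $w$ exactly when the requirements hold and the gate values are right. Such a transcript is called *valid*. By repeating clauses we assume $M\ge2N$.

**Definition:** A *strategy family* specifies, for each $x$, every prover bit as a function of the coins that precede it. Given a family and a value of $r$, the *class* $X_g$ is the set of strings $x$ whose transcript is valid and has label $g$.

**Lemma 2** *(a) If $\omega\in\Lambda$, there is a strategy family, called honest, whose transcripts are always valid and whose label depends only on $r$.*

*(b) If $\omega\notin\Lambda$, then for every strategy family there is a set of values of $r$, called lucky, of probability at least $1-2^{-N}$. For every lucky $r$, each class has fewer than $2^\kappa$ elements, and at most a fraction $\kappa/N$ of all pairs $(x,i)$ have $x$ and $x\oplus e_i$ in a common class.*

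**Proof:** (a) Let $\pi:\{0,1\}^m\to\{0,1\}$ make $U$ accept every $x$, and let $\tilde\pi:F^m\to F$ be its multilinear extension. The prover answers according to $\pi$ and sends
$$\ell_{h,j}(t)=\tilde\pi(r_1,\dots,r_{j-1},t,q_{h,j+1},\dots,q_{h,m}),\qquad g=\tilde\pi(r).$$
These messages satisfy (2).

(b) Call $r$ unlucky if, for some $j$, two different affine functions sent at stage $j$ agree at $r_j$. The two functions may belong to any strings $x,x'$ and any indices $h,h'$. All these functions are fixed before $r_j$ is drawn, and two different ones agree at no more than one point. Hence $r$ is unlucky with probability at most $m(2^NQ)^2/|F|\le2^{-N}$.

Let $r$ be lucky, and let $x,x'\in X_g$, possibly with $x=x'$. Suppose that their transcripts answer a common query $q_h=q'_{h'}$ differently, so that $v_{h,0}\ne v'_{h',0}$. If $v_{h,j-1}\ne v'_{h',j-1}$, then (2) shows that $\ell_{h,j}$ and $\ell'_{h',j}$ differ. Since $r$ is lucky, $v_{h,j}\ne v'_{h',j}$. By induction $v_{h,m}\ne v'_{h',m}$, although both equal $g$. This is a contradiction.

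Thus all answers given within $X_g$ agree with a single oracle. Under that oracle $U$ accepts every member of $X_g$, so $|X_g|<2^\kappa$ by (1). By Fact 3, the number of pairs $(x,i)$ lying within a class is at most $\sum_g\kappa|X_g|\le\kappa2^N$. □

### 5.2 Overview of the Reductions

Lemma 2 turns a global condition into a local one. On a positive instance, all strings can be given the same label. On a negative instance, strings that differ in one bit can rarely be given the same label. Our processes therefore need only check that transcripts are valid and that neighboring strings receive equal labels.

Each process consists of *rounds* with three phases.

**Select Phase.** The process makes some random choices that determine what will be checked.

**Dialogue Phase.** The process spends one step on each position. It generates the chance bits, and the agents supply the prover bits.

**Test Phase.** The process completes its checks.

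As in Bernstein et al. (2002), the agents remember long strings that the state cannot hold. A failed check sets a permanent flag $\mathsf{fail}$. A round *succeeds* if the flag is unset when the round ends. The only nonzero reward is $1$, paid at the last step if the last round succeeds.

In the *erasure process*, agent 1 sees $x$, and agent 2 sees $x$ with a random position $i$ erased. Agent 2 must conduct the dialogue for both completions, on two tracks, and give the same label on both. Agent 1 must match the track of the true completion.

The difficulty is that agent 2 sees the rest of the state. The state must therefore store neither $x_i$ nor anything that agent 1 could use to signal $x_i$. To achieve this, agent 1 names its track afresh at every prover position by the *tag*
$$\sigma(x)=\sum_{j=1}^N jx_j,$$
a checksum borrowed from the codes of Varshamov and Tenengolts (1965). The process can compute the two admissible tags without knowing $x_i$. Agent 1 knows one of them, and to name the other it would have to guess $i$.

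In the *graph processes*, no secret with many possible values is available. We instead create one copy of agent 1 for each clause of $\Phi$, and each copy is checked only on its own clause. Agent 2 links adjacent copies and forces them to produce the same transcript. This resembles the copying of variables in bounded-occurrence satisfiability (Papadimitriou & Yannakakis, 1991). The chain of two-way uncertainties resembles the electronic mail game of Rubinstein (1989).

### 5.3 Overview of the Correctness Proof

If $\omega\in\Lambda$, the honest family yields a policy of value $1$. If $\omega\notin\Lambda$, we prove three claims about a single round under an arbitrary joint policy.

**Claim 1.** In the erasure process, success is unlikely unless agent 1 uses the right tags and a correct transcript.

**Claim 2.** A round of the erasure process succeeds with probability at most slightly more than $1/2$.

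**Claim 3.** A round of the graph process of ambiguity $(2,2)$ fails with positive probability. A round of the graph process of ambiguity $(3,2)$ fails with at least inverse-polynomial probability.

Repeating rounds then gives the required gaps.

### 5.4 Formal Presentation of the Reductions

States are assignments to the variables listed below. Every process has a variable $\mathsf{time}\in\{0,\dots,T\}$, which identifies the round, phase and position. In particular, $T<|S|$. Initially $\mathsf{fail}$ is unset and the other variables have default values. Actions are ignored except at prover positions. Transitions from unreachable states are arbitrary.

#### 5.4.1 A One-Pass Test

The erasure process checks $\Phi$ by fingerprinting, a standard technique for verifiers with small memory (Lipton, 1990; see Condon, 1993). Our version skips the erased position.

Let $\nu(j)$ be the position mentioned by the $j$th literal occurrence in $\Phi$, for $1\le j\le3M$. An *extended transcript* is a transcript $w$ followed by further prover bits $u_1,\dots,u_{3M}$. It is *correct* if $w$ is valid and $u_j=w_{\nu(j)}$ for all $j$.

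Fix a prime $p$ with $3MN\le p\le6MN$. For $i\in\{1,\dots,N\}$ and $\theta\in\mathbb Z_p$, an extended transcript *passes at $(i,\theta)$* if every clause is satisfied when its variables are read from its three bits of $u$, and
$$\sum_{j:\ \nu(j)\ne i}\theta^j\,(u_j-w_{\nu(j)})\equiv0\pmod p.\tag{3}$$

The left side of (3) is a linear form in the bits of the extended transcript, with coefficients computable from $i$ and $\theta$. Given the current position and $(i,\theta)$, the test can therefore be performed in one pass, using one register in $\mathbb Z_p$ and two further bits. It never uses $w_i$.

**Lemma 3** *A correct extended transcript passes at every $(i,\theta)$. An incorrect one passes with probability at most $2/N$ over uniform $(i,\theta)$.*

**Proof:** The first statement is immediate. If an incorrect extended transcript has $u_j=w_{\nu(j)}$ for all $j$, then some clause check fails. Otherwise fix $j$ with $u_j\ne w_{\nu(j)}$. The event $i=\nu(j)$ has probability at most $1/N$. For any other $i$, the left side of (3) is a nonzero polynomial in $\theta$ of degree at most $3M$. It vanishes with probability at most $3M/p\le1/N$. □

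#### 5.4.2 The Erasure Process

**States.** Besides $\mathsf{time}$ and $\mathsf{fail}$, the variables are:

- the bit $\mathsf{sig}$;
- an index $i\in\{1,\dots,N\}$ and a key $\theta\in\mathbb Z_p$;
- a sum $\mathsf{base}\in\{0,\dots,N^2\}$;
- two copies of the memory of the one-pass test, called track 0 and track 1.

The component $\mathsf{pub}$ is constant, and $\mathsf{priv}$ consists of all variables other than $\mathsf{sig}$.

**Actions.** Agent 1 chooses $(\tau,a)\in\{0,\dots,N^2\}\times\{0,1\}$. Agent 2 chooses $(a^0,a^1)\in\{0,1\}^2$.

**Transitions.** The dialogue phase runs through the positions of an extended transcript. The bit $\mathsf{sig}$ is set to $0$ except at chance positions.

- *Select phase.* Draw $(i,\theta)$ uniformly. Reset $\mathsf{base}$ to $0$ and reset both tracks.
- *Chance position $j\ne i$.* Set $\mathsf{sig}$ to a fresh uniform bit and feed it to both tracks. If $j\le N$, add $j\cdot\mathsf{sig}$ to $\mathsf{base}$.
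- *Chance position $i$.* Set $\mathsf{sig}$ to a fresh uniform bit, and leave $\mathsf{base}$ and the tracks unchanged. The states reached in this step are the erasing states.
- *Prover position.* Feed $a^c$ to track $c$ for $c=0,1$. Set $\mathsf{fail}$ unless $(\tau,a)=(\mathsf{base}+ci,\ a^c)$ for some $c\in\{0,1\}$. At a position of the label, also set $\mathsf{fail}$ unless $a^0=a^1$.
- *Test phase.* Set $\mathsf{fail}$ unless both tracks pass.

**Observations and horizon.** There are $k$ rounds, so every run has exactly $k$ erasures. Observations are as in Section 4, in either the informed or the shared version. Agent 1 sees only $\mathsf{sig}$.

#### 5.4.3 The Graph Processes

We use two directed multigraphs on the clause numbers $\{1,\dots,M\}$. Each edge $\gamma$ carries a bijection $\varphi_\gamma$ of $\{0,1\}^N$. Both graphs contain the *copy edges* $\beta\to\beta+1$ for $1\le\beta<M$, which carry the identity.

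- $H_2$ also contains the edge $M\to1$, which carries $y\mapsto y+1\bmod 2^N$. Here $y_1$ is the least significant bit.
- $H_3$ also contains, for each $i=1,\dots,N$, an additional edge $2i-1\to2i$, which carries $y\mapsto y\oplus e_i$.

Each vertex of $H_d$ meets at most $d$ edges, and there are no loops. For every edge $\gamma$ and every $j$, the first $j$ bits of $y$ and the first $j$ bits of $\varphi_\gamma(y)$ determine each other. We now define the process $D(H_d)$.

**States and observations.** Both agents observe $\mathsf{time}$ and $\mathsf{fail}$. Agent 1 also observes a vertex $\beta$, a bit $b_1$ and a flag $\mathsf{sat}$. Agent 2 also observes an edge $\gamma$ and a bit $b_2$. There are no other variables. At the test step of each round, both agents observe the whole state.

**Actions.** Each agent chooses one bit.

**Transitions.** The dialogue phase runs through the positions of an ordinary transcript. The bits $b_1,b_2$ are set to $0$ except at chance positions.

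- *Select phase.* Draw a uniform edge $\gamma$ and a uniform endpoint $\beta$ of $\gamma$. Unset $\mathsf{sat}$.
- *Position $j\le N$.* Draw a uniform bit $y_j$ and set $(b_1,b_2)=(x_j,y_j)$. Here $x=y$ if $\beta$ is the tail of $\gamma$, and $x=\varphi_\gamma(y)$ if $\beta$ is the head.
- *Other chance positions.* Set $b_1$ and $b_2$ to the same fresh uniform bit.
- *Prover position.* If $\gamma$ is a copy edge, or the position belongs to the label, set $\mathsf{fail}$ unless the two actions agree.
- *Test phase.* Set $\mathsf{fail}$ unless $\mathsf{sat}$ is set.

Agent 1's transcript consists of $b_1$ at chance positions and its action at prover positions. The flag $\mathsf{sat}$ is set as soon as a bit of this transcript satisfies clause $\beta$.

The increment in $H_2$ needs no extra variable. There is a carry into position $j$ exactly when $j=1$ or $(x_{j-1},y_{j-1})=(0,1)$, and this pair is part of the current state.

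**Lemma 4** *For $d\in\{2,3\}$, the process $D(H_d)$ is a DEC-MDP. Under every joint policy, each observation sequence of agent 1 is consistent with at most $d$ runs of the same length, and each sequence of agent 2 with at most two. In particular, the ambiguity is $(d,2)$.*

**Proof:** Every variable is observed by some agent, so the process is a DEC-MDP.

Under a fixed policy, a run is determined by the random choices made so far: the edges, endpoints, bits of $y$ and coins. Both agents see the coins. An agent that knows $(\gamma,\beta)$ can recover the bits of $y$ generated so far from its own observations. Both agents know $(\gamma,\beta)$ for every completed round. For the current round, agent 1 lacks only the choice of an edge at $\beta$, and agent 2 lacks only the choice of an endpoint of $\gamma$. □

Each of our processes has a constant number of variables. With polynomially many rounds, each variable has polynomial range. All tables can therefore be written in time polynomial in $|\omega|$. We take $K=1$ throughout.

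### 5.5 Formal Correctness Argument

**Lemma 5** *If $\omega\in\Lambda$, all these processes have value $1$.*

**Proof:** In the erasure process, agent 1 uses the tag $\sigma(x)$ and follows the honest family, extended by $u_j=w_{\nu(j)}$. Agent 2 locates the erasure. On track $c$ it follows the same family for the completion with $x_i=c$. This requires no access to $\mathsf{priv}$, so it works in both versions.

Since $\sigma(x)=\mathsf{base}+x_i\,i$, agent 1 matches track $x_i$. Both tracks pass by Lemma 3, and their labels agree by Lemma 2(a).

In the graph processes, agent 1 follows the honest family for $x$, and agent 2 follows it for $y$. On a copy edge $x=y$, so all actions agree. On every edge the labels agree and clause $\beta$ is satisfied. □

From now on, suppose that $\omega\notin\Lambda$. Condition on any run up to the start of a round, with $\mathsf{fail}$ unset. The continuation of a joint policy is then a joint policy for that round, and the round's random choices are fresh. Thus, if a single round succeeds with probability at most $s$ under every joint policy, then $n$ rounds give $V^*\le s^n$. We fix an arbitrary joint policy for one round.

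#### 5.5.1 Proof of Claim 1

For the erasure process it suffices to treat the informed version, since agent 2 sees less in the shared version.

Agent 1's observations depend only on $(x,r)$. Its actions therefore define tags and an extended transcript $E(x,r)$ that do not depend on $(i,\theta)$. The transcripts within the $E(x,r)$ form a strategy family, and classes below refer to this family.

**Definition:** A string $x$ is *proper for $r$* if $E(x,r)$ is correct and all of agent 1's tags at prover positions equal $\sigma(x)$.

**Lemma 6 (Claim 1)** *If $x$ is not proper for $r$, the round succeeds with probability at most $2/N$ over $(i,\theta)$.*

**Proof:** The admissible tags are $\sigma(x)$ and $\sigma(x\oplus e_i)$, which differ by $i$. If agent 1 uses some tag $\tau\ne\sigma(x)$, success requires $i=|\tau-\sigma(x)|$. This has probability at most $1/N$.

Otherwise all its tags equal $\sigma(x)$, and $E(x,r)$ is incorrect. Success then forces its prover bits to equal those fed to track $x_i$. Hence $E(x,r)$ must pass at $(i,\theta)$, and Lemma 3 applies. □

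#### 5.5.2 Proof of Claim 2

**Lemma 7** *Fix $r$, $i$ and $\theta$. If the round succeeds both for $x$ and for $x\oplus e_i$, then agent 1 gives the same label in the two runs.*

**Proof:** We show by induction on time that $\mathsf{priv}$, agent 2's observations and agent 2's actions coincide in the two runs. The flag $\mathsf{fail}$ is unset throughout both. The other variables of $\mathsf{priv}$ are updated only from their previous values, agent 2's actions, and chance bits other than $x_i$. At the one step where $\mathsf{sig}$ differs, agent 2 sees "?". This completes the induction.

At each position of the label, success requires $a=a^0=a^1$. Agent 1's label is therefore determined by agent 2's actions. □

**Lemma 8 (Claim 2)** *A round of the erasure process succeeds with probability at most $\frac12\left(1+\frac{\kappa+6}{N}\right)$.*

**Proof:** Fix a lucky $r$ and any $\theta$. Let $I(x,i)=1$ if $x$ is proper for $r$ and the round succeeds, and let $I(x,i)=0$ otherwise.

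By Lemma 7, $I(x,i)+I(x\oplus e_i,i)\le1$ unless $x$ and $x\oplus e_i$ lie in a common class. Averaging over $(x,i)$ and applying Lemma 2(b) gives
$$2\,\mathbb E[I]\le1+\kappa/N.$$

Improper strings contribute at most $2/N$ to the probability of success, by Lemma 6. Unlucky coins contribute at most $2^{-N}\le1/N$. The total is at most $\frac12+\frac{\kappa}{2N}+\frac3N$. □

#### 5.5.3 Proof of Claim 3 and the Main Theorem

**Lemma 9 (Claim 3)** *Let $N=4\kappa$. A round of $D(H_2)$ fails with positive probability. A round of $D(H_3)$ fails with probability at least $1/(32M)$.*

**Proof:** While $\mathsf{fail}$ is unset, agent 1's observations are determined by $\beta$, $x$, $r$ and its own actions. Let $w(\beta,x,r)$ be the transcript that its policy produces when it is shown an unset $\mathsf{fail}$ flag throughout. In the same way, agent 2's actions are determined by $(\gamma,y,r)$. In a successful run, these are the actions actually taken. Apply Lemma 2(b) to the family $w(1,x,r)$, and fix a lucky $r$.

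Call a triple $(\gamma,\beta,y)$, with $\beta$ an endpoint of $\gamma$, a *trial*. All trials are equally likely. Suppose that $\gamma$ runs from $\beta$ to $\beta'$ and that both trials with a given $(\gamma,y)$ succeed. Agent 2 acts identically in the two. Hence $w(\beta,y,r)$ and $w(\beta',\varphi_\gamma(y),r)$ have the same label, and they are identical if $\gamma$ is a copy edge.

Call $x$ *good* if all trials on copy edges with $y=x$ succeed. For a good $x$, the transcript $w(\beta,x,r)$ is the same for every $\beta$. It satisfies clause $\beta$ for every $\beta$, so it is valid. Consequently, if $y$ and $\varphi_\gamma(y)$ are good and both trials with $(\gamma,y)$ succeed, then $y$ and $\varphi_\gamma(y)$ lie in a common class.

If every trial of $D(H_2)$ succeeded, then $y$ and $y+1$ would share a class for every $y$. That class would have $2^N\ge2^\kappa$ elements, contradicting Lemma 2(b).

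For $D(H_3)$, let $B$ be the number of failing trials. At most $B$ strings are not good. Among the $N2^N$ pairs $(x,i)$, at most $2BN$ have $x$ or $x\oplus e_i$ not good. At most $B$ further pairs have a failing trial with $y=x$ on the $i$th additional edge. Every remaining pair lies within a class, and there are at most $N2^N/4$ such pairs. Thus $3BN\ge\frac34N2^N$, which gives $B\ge2^N/4$.

The graph $H_3$ has at most $2M$ edges, so there are at most $4M2^N$ trials. For each lucky $r$, the round therefore fails with probability at least $1/(16M)$. Finally, $r$ is lucky with probability at least $1/2$. □

**Theorem 2** *The following problems are NEXP-hard, even with $K=1$ and total reward $0$ or $1$ on every run:*

*(a) the exact problem for DEC-MDPs of ambiguity $(2,2)$ with two actions per agent;*

*(b) the $\alpha$-gap problem for DEC-MDPs of ambiguity $(3,2)$ with two actions per agent, for every $0<\alpha\le1$;*

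*(c) the $\alpha$-gap problem for informed $k$-erasure processes, and for shared ones, for every fixed $k\ge1$ and every $2^{-k}<\alpha\le1$.*

**Proof:** Positive instances have value $1$ by Lemma 5. Lemma 4 supplies the structural restrictions in (a) and (b). It remains to bound the value of negative instances.

(a) Use one round of $D(H_2)$. By Lemma 9, each of the finitely many joint policies has value less than $1$.

(b) Use $32Mn$ rounds of $D(H_3)$, for an integer $n>\ln(1/\alpha)$. Lemma 9 gives $V^*\le e^{-n}<\alpha$.

(c) Put $\varepsilon=\min(1,2^k\alpha-1)$ and $N=\lceil2k(\kappa+6)/\varepsilon\rceil$. Lemma 8 gives
$$V^*\le2^{-k}\left(1+\frac{\varepsilon}{2k}\right)^k\le2^{-k}e^{\varepsilon/2}<2^{-k}(1+\varepsilon)\le\alpha.\qquad\square$$

Theorems 1 and 2, together with membership in NEXP and the symmetry between the agents, give the full classification.

**Corollary 1** *Fix positive integers $d_1,d_2,k$ and a constant $0<\alpha\le1$.*

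*For DEC-MDPs, and for DEC-POMDPs, of ambiguity $(d_1,d_2)$, the $\alpha$-gap problem is in PSPACE if $\min(d_1,d_2)=1$, or if $d_1=d_2=2$ and $\alpha<1$. In all other cases it is NEXP-complete.*

*For informed and for shared $k$-erasure processes, the $\alpha$-gap problem is in PSPACE if $\alpha\le2^{-k}$, and is NEXP-complete otherwise.*

## 6 Discussion

The jump from PSPACE to NEXP does not require the agents to know very different things. By Lemma 4, it occurs even when each agent knows the entire run, including the states and its partner's actions, up to one bit. Hardness comes from long chains of small uncertainties, which join exponentially many histories into one component of the history graph. When both degrees are two, the chains can be cut at little cost in value. When one degree is three, Theorem 2(b) rules out any such approximation in polynomial space unless PSPACE = NEXP.

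The results also distinguish three kinds of communication fault. Consider two agents that share all their observations, except for a fault in one bit sent to agent 2.

- If the bit is erased and agent 1 is told of the erasure at once, the ambiguity is $(1,2)$. Exact planning is in PSPACE.
- If the bit is erased and agent 1 is not told, the factor $1/2$ is attainable in polynomial space. Every larger constant factor is NEXP-hard.
- If the bit is flipped and neither agent is told, every positive constant factor is NEXP-hard. Appendix B proves this for DEC-POMDPs.

The NEXP-hardness results exclude polynomial-time algorithms unconditionally. The separations from polynomial space require PSPACE $\ne$ NEXP. Our erasure process gives agent 1 polynomially many actions, and we have not determined whether the threshold $2^{-k}$ persists in the informed version when both agents have only two.

## A Proof of Lemma 1

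We describe a recursive procedure. Its arguments are a time $t$, a component $C$ of $W_t$, and a weight $\mu(e,s)$ for each $e\in C$ and $s\in S$. This weight is the probability of observing the pair $e$ and being in state $s$. The procedure returns the largest retained reward obtainable from $C$ and its extensions. At time $T$ it returns zero.

For $t<T$, the procedure tries every assignment of actions to the at most $2L$ vertices of $C$. An assignment determines the reward collected from $C$ in the next step. It also determines the weights of all one-step extensions of edges of $C$, of which there are at most $L|\Omega_1||\Omega_2|$. The procedure removes extensions that have total weight zero or lie in $\mathrm{Cut}$. It computes the components of what remains, and recurses on each component with at most $L$ edges. It returns the maximum, over assignments, of the immediate reward plus the recursive values.

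Two edges that share a vertex have prefixes that share a vertex. Hence each component at time $t+1$ extends a single component at time $t$, and the procedure finds exactly the components in the definition of $W_{t+1}$. Distinct components at one time share no observation sequence, and neither do their extensions. Their actions can therefore be chosen independently and combined into one joint policy. Backward induction on $t$ now proves correctness.

Let $\Delta$ be the product of all denominators in the input. Every number that arises is an integer multiple of $\Delta^{-(2T+1)}$ and is at most $\max(1,T\max R)$. It therefore has polynomially many bits. The recursion has depth $T$ and uses polynomial space at each level. □

## B A Single Flipped Bit

**Proposition 1** *For every $0<\alpha\le1$, the $\alpha$-gap problem is NEXP-complete for two-agent DEC-POMDPs with binary actions and observations in which the two observation sequences of every complete run differ in exactly one position.*

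**Proof:** Modify one round of the erasure process as follows. Agent 1 observes $\mathsf{sig}$. Agent 2 observes $\mathsf{sig}$ as well, except that it receives $1-\mathsf{sig}$ at position $i$. Neither agent observes anything else. Each agent chooses one bit. Agent 1's prover bits go to track 0, and agent 2's go to track 1. The round succeeds if both tracks pass and the two labels agree.

If $\omega\in\Lambda$, each agent follows the honest family for the string it saw. The one-pass test ignores position $i$, so the value is $1$.

Suppose that $\omega\notin\Lambda$. The two local policies define two strategy families, with classes $X_g$ and $X'_g$. Each of the strings $x$ and $x\oplus e_i$, taken alone, is independent of $(i,\theta)$. By Lemma 3, successes in which either extended transcript is incorrect have total probability at most $4/N$. The coins are unlucky for one of the families with probability at most $2\cdot2^{-N}\le2/N$.

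In every other successful run, $x\in X_g$ and $x\oplus e_i\in X'_g$ for some $g$. The set $X_g\cup X'_g$ has fewer than $2^{\kappa+1}$ elements. By Fact 3, the number of such pairs $(x,i)$ is at most
$$\sum_g(\kappa+1)\,|X_g\cup X'_g|\le(\kappa+1)2^{N+1}.$$
Hence $V^*\le(2\kappa+8)/N$, which is less than $\alpha$ when $N>(2\kappa+8)/\alpha$. □
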